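\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\rl}{(1\rightarrow2)}
\newcommand{\lk}{(1\leftarrow2)}
\newcommand{\dl}{(1\leftrightarrow2)}
\newcommand{\pl}{(p\rightarrow\bar p)}
\newcommand{\Syn}{\textnormal{\textsc{LL-Synthesis}}}
\newcommand{\EXP}[1]{\textnormal{\textsc{#1Exptime}}}
\newcommand{\var}[1]{\mathit{#1}}
\newcommand{\fm}[1]{\mathrm{#1}}
\newcommand{\at}[1]{\langle #1\rangle}
\newcommand{\Tinit}{T_{\mathrm{init}}}
\newcommand{\Tend}{T_{\mathrm{end}}}
\newcommand{\Tmark}{T_{\mathrm{mark}}}
\DeclareMathOperator{\Graph}{Graph}
\DeclareMathOperator{\X}{\mathsf X}
\DeclareMathOperator{\ltlF}{\mathsf F}
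\DeclareMathOperator{\ltlG}{\mathsf G}
\newcommand{\ltlU}{\mathbin{\mathsf U}}
\newcommand{\ltlW}{\mathbin{\mathsf W}}

\title{A Complexity Trichotomy for Two-Process LTL Synthesis\\ under $\omega$-Regular Lossy-Link Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed synthesis asks for programs that jointly meet a specification although each of them sees only part of the execution.
Consider two processes that communicate in rounds and lose at most one of their two messages per round.
Bollig et al.\ proved that synthesis from linear temporal logic under an $\omega$-regular message adversary~$A$ is decidable exactly when the image~$\pi(A)$ of the adversary in the unit interval is nowhere dense.
They left a gap between \EXP2 and \EXP4, and asked whether undecidability needs large output alphabets.

We determine the complexity for every nonempty $\omega$-regular adversary in this model.
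Synthesis is \EXP2-complete if the closure of~$\pi(A)$ contains no triadic rational, \EXP3-complete if it contains a triadic rational but no interval, and $\Sigma^1_2$-complete if it contains an interval.
All three lower bounds hold with binary inputs and outputs, and the third case remains undecidable with binary outputs and no inputs.
In the first two cases, every realizable specification has a finite-state implementation with bounded messages.
In the third, some realizable specifications have no computable implementation.
\end{abstract}

\section{Introduction}

In reactive synthesis, one is given a requirement on infinite streams of inputs and outputs and looks for a program that meets it whatever the inputs are.
The problem goes back to Church~\cite{Chu63}.
For a single process it is well understood.
B\"uchi and Landweber~\cite{BL69} showed that it is decidable and that finite-state programs suffice, and for specifications in linear temporal logic (LTL) it is \EXP2-complete~\cite{PR89,Ros92}.

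With several processes, the answer depends on how information is distributed among them.
Building on the games of Peterson and Reif~\cite{PR79}, Pnueli and Rosner~\cite{PR90} proved undecidability for two isolated processes, and decidability with nonelementary complexity for pipelines.
Later work determined the static architectures with a decidable synthesis problem~\cite{KV01,FS05}.

In a dynamic network, the delivered messages change from round to round.
B\'erard et al.~\cite{BBB22} studied two processes that exchange their full histories and learn after each round which messages arrived.
Berwanger, Doyen, and Soullard~\cite{BDS23} obtained tight complexity bounds for full-information protocols in which only one process makes decisions.

The closest work to ours is that of Bollig, Bouyer-Decitre, F\"ugger, Ghosh, Nowak, and Sznajder~\cite{BBF26}.
They consider two processes in the lossy-link model, where at least one message arrives in each round and there are no acknowledgments.
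A \emph{message adversary}~$A$ is the set of infinite sequences of communication graphs that may occur.
A map~$\pi$ due to Godard and Perdereau~\cite{GP20} sends each such sequence to a point of~$[0,1]$.
The main theorem of~\cite{BBF26} states that, for $\omega$-regular~$A$, the synthesis problem $\Syn(A)$ is decidable if and only if $\pi(A)$ is nowhere dense.

That theorem leaves the complexity on both sides of the boundary undetermined.
For a fixed adversary on the decidable side, the upper bound in~\cite{BBF26} is \EXP4, and \EXP2-hardness is observed for reliable communication.
The synthesized algorithms are not claimed to be finite-state.
On the other side, the reduction gives $\Pi^0_1$-hardness and uses output alphabets that grow with the simulated machine.
The exact complexity and the case of binary outputs are both posed as open problems.
We settle these questions.

\subsection{Our Results}

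A \emph{triadic rational} is a number $i/3^r$ with integers $r\ge0$ and $0\le i\le3^r$.
Intervals are always assumed to have positive length.
Our main result refines the dichotomy of~\cite{BBF26} into a trichotomy with matching bounds.

\begin{theorem}\label{thm:main}
Let $A$ be a nonempty $\omega$-regular message adversary in the two-process lossy-link model.
Then $\Syn(A)$ is
\begin{enumerate}
\item \EXP2-complete if $\overline{\pi(A)}$ contains no triadic rational;
\item \EXP3-complete if $\overline{\pi(A)}$ contains a triadic rational but no interval;
\item $\Sigma^1_2$-complete if $\overline{\pi(A)}$ contains an interval.
\end{enumerate}
The lower bounds hold for binary input and output alphabets.
The upper bounds in cases~1 and~2 also hold when a deterministic parity automaton for~$A$ is part of the input.
From such an automaton, one can determine in polynomial time which case applies.
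\end{theorem}

For example, consider the seven adversaries that choose each round's graph freely from a fixed nonempty set.
Reliable communication is in case~1, the adversary with all three graphs is in case~3, and the other five are in case~2.
The adversary that may do anything except drop two consecutive messages of the same process is in case~1.

The question about binary outputs has a positive answer even without inputs and without regularity.

\begin{theorem}\label{thm:binary}
Let $A$ be any lossy-link message adversary such that $\pi(A)$ is not nowhere dense.
Then $\Syn(A)$ is undecidable for safety formulas, singleton input alphabets, and binary output alphabets.
\end{theorem}

Finally, nowhere denseness also determines which kind of implementation a specification may need.

\begin{theorem}\label{thm:finite}
Let $A$ be as in Theorem~\ref{thm:main}.
In cases~1 and~2, every formula realizable under~$A$ is realized by a finite-state algorithm, which can be constructed in doubly and triply exponential time, respectively.
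In case~3, some formula is realizable under~$A$ but not by a computable algorithm, and deciding whether a formula has a finite-state realization is $\Sigma^0_1$-complete.
\end{theorem}

\subsection{Our Techniques}

\paragraph{Storing an infinite word in an interval}
Without inputs, the possible views after a round form a path, which we draw on~$[0,1]$.
Bollig et al.\ observed that requiring equal outputs in each execution forces equal outputs along this path.
They use the whole path to store one configuration of a counter machine per round, and mention tilings as an approach they considered first.
We instead choose infinitely many overlapping intervals that converge to one history of~$A$.
Each interval stores an infinite row of a tiling, written out over time, and the specification compares rows where intervals overlap.
At most three intervals meet at a point, so one output bit per round is enough.
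The inputs arrange the rows into a binary tree, and a liveness condition along its branches gives $\Sigma^1_2$-hardness.
Tilings with recurrence conditions are a classical source of high undecidability~\cite{Har85}; see~\cite{Fin09} for problems on tiling systems at the second analytical level.

\paragraph{Triadic rationals cost one exponential}
A history is mapped to a triadic rational exactly when one process eventually stops hearing from the other.
The processes then form a hierarchy with two levels, for which an additional exponential is to be expected from~\cite{PR79,PR90}.
The difficulty is that such a history may only be a limit of histories in~$A$.
As shown in~\cite{BBF26}, safety formulas do not distinguish an adversary from its closure.
We therefore construct a hard safety formula whose positive instances can be realized without any communication.
It uses nested counters in the style of Stockmeyer~\cite{Sto74}.

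\paragraph{A game on components}
Our upper bounds recast the component trees of~\cite{BBF26} as a finite game, in the spirit of Berwanger, Kaiser, and Puchala~\cite{BKP11}.
We reuse the compression argument of~\cite{BBF26}, which rests on the progress measures of Berwanger, Mathew, and Ramanujam~\cite{BMR16}.
We save one exponential because only an automaton that follows a single edge has to be determinized, while the components stay in the arena.
In case~1 we save a second one by showing that components are small without compression.
A direct bound on the relevant delay makes both results uniform in the adversary.

\section{Model and Problem}

We use the model of~\cite{BBF26}.

\subsection{Model}

There are two processes, $1$ and~$2$, and $\bar p$ denotes the process other than~$p$.
Process~$p$ has finite nonempty alphabets $X_p$ of inputs and $Y_p$ of outputs.
The communication graphs are $\Gamma:=\{\rl,\dl,\lk\}$.
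A process \emph{hears} in a round if an arrow points to it.
Thus $\pl$ is the only graph in which $p$ does not hear.

Put $\Sigma:=X_1\times X_2\times\Gamma$ and $\Omega:=Y_1\times Y_2$.
A \emph{history} is a word over~$\Sigma$, and a \emph{graph history} is a word over~$\Gamma$.
We write $\Graph(h)$ for the graph history of~$h$, and $h[\dots r]$ for its prefix of length~$r$.
A \emph{message adversary} is a set $A\subseteq\Gamma^\omega$.
A finite graph history is \emph{live} if it is a prefix of an element of~$A$, and \emph{dead} otherwise.
The closure~$\overline A$ consists of the infinite graph histories all of whose prefixes are live.
For $g\in\Gamma^*$, put $g^{-1}A:=\{g'\mid gg'\in A\}$.

The \emph{view} of~$p$ is the term defined by $v_p(\varepsilon):=\mathsf I_p$ and
\begin{equation}\label{eq:view}
v_p\bigl(h\,(x_1,x_2,\gamma)\bigr):=
\begin{cases}
\mathsf C_p\bigl(x_p,v_p(h),x_{\bar p},v_{\bar p}(h)\bigr)&\text{if $p$ hears in $\gamma$,}\\
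\mathsf N_p\bigl(x_p,v_p(h)\bigr)&\text{otherwise.}
\end{cases}
\end{equation}
We write $h\sim_ph'$ if $v_p(h)=v_p(h')$.
Three facts follow by induction.
\begin{itemize}
\item[(V1)] A view of~$p$ determines the inputs and earlier views of~$p$. If $p$ has heard in round~$r$, it also determines the inputs of~$\bar p$ up to round~$r$ and the views of~$\bar p$ up to round~$r-1$.
\item[(V2)] The pair $(v_1(h),v_2(h))$ determines~$h$.
\item[(V3)] The view $v_p(hz)$ is obtained from $v_p(z)$ by substituting $v_1(h),v_2(h)$ for $\mathsf I_1,\mathsf I_2$. Conversely, $v_p(hz)$ and~$|h|$ determine $v_p(z)$.
\end{itemize}

\subsection{Lossy-Link Synthesis Problem}

A \emph{distributed algorithm} is a pair $f=(f_1,f_2)$, where $f_p$ maps views of~$p$ to~$Y_p$.
Its \emph{execution} on $h\in\Sigma^\omega$ is the word over $\Sigma\times\Omega$ that adds to the $r$-th letter of~$h$ the outputs $f_p(v_p(h[\dots r]))$.
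Specifications are LTL formulas with the Boolean connectives and the modalities $\X,\ltlF,\ltlG,\mathsf U,\mathsf W$.
Their atoms test the current inputs, outputs, and graph.
A \emph{safety formula} is one for which every violating execution has a finite prefix all of whose extensions violate it.

An algorithm \emph{realizes}~$\phi$ under~$A$ if its execution on every~$h$ with $\Graph(h)\in A$ satisfies~$\phi$.
An instance of $\Syn(A)$ consists of the four alphabets and a formula~$\phi$, and asks whether such an algorithm exists.
Hardness refers to polynomial-time many-one reductions for time classes, and to computable many-one reductions otherwise.

In a \emph{finite-state algorithm}, each process has finitely many states, one of them initial, and sends only its current state and input.
Its output and next state are functions of its state, its input, and the received message or its absence.
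The state is a function of the view, so this is a distributed algorithm in the above sense.

\subsection{View Complexes and the Unit Interval}

The round-$r$ \emph{view complex} under~$A$ is the graph with an edge $\{v_1(h),v_2(h)\}$ for each $h\in\Sigma^r$ with live graph history.
We write $e_p$ for the endpoint of an edge~$e$ that is \emph{owned} by~$p$.
If $e$ is the edge of~$h$ and $z\in\Sigma^*$, then $ez$ denotes the edge of~$hz$.

We recall the following from \cite[Sections~2.5 and~4, Lemma~5.3]{BBF26}.
If $A=\Gamma^\omega$ and inputs are erased, the round-$r$ complex is a path with one edge for each $g\in\Gamma^r$.
Number its edges $j(g)=0,\dots,3^r-1$, so that $j(\rl^r)=0$ and $j(\lk^r)=3^r-1$.
Identify the edge of~$g$ with
\[
J(g):=\bigl[\,j(g)3^{-r},\ (j(g)+1)3^{-r}\bigr]\enspace.
\]
\begin{itemize}
\item[(G1)] The one-letter extensions of~$g$ cut $J(g)$ into thirds. Starting from the endpoint owned by~$p$, they are $g\pl$, $g\dl$, and $g(\bar p\to p)$. The outer endpoints keep their owners.
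\item[(G2)] If $\dl$ occurs an even number of times in~$g$, then $j(g)$ is even and $j(gz)=3^{|z|}j(g)+j(z)$ for all $z\in\Gamma^*$.
\end{itemize}
An induction on~\eqref{eq:view} relates this path to views with inputs.
\begin{itemize}
\item[(G3)] If $h\sim_ph'$, then the edges of $\Graph(h)$ and $\Graph(h')$ share the vertex owned by~$p$. The converse holds if $h$ and~$h'$ carry the same inputs.
\end{itemize}
For $g\in\Gamma^\omega$, the point $\pi(g)$ is the intersection of the intervals $J(g[\dots r])$.
The map~$\pi$ is continuous, so $\overline{\pi(A)}=\pi(\overline A)$ by compactness.

\section{Proof Overview}

We first restate the three cases in terms of graph histories.

\begin{lemma}\label{lem:cases}
Let $A$ be a message adversary.
\begin{enumerate}
\item[(a)] $\overline{\pi(A)}$ contains an interval if and only if $g\Gamma^\omega\subseteq\overline A$ for some $g\in\Gamma^*$.
\item[(b)] $\overline{\pi(A)}$ contains a triadic rational if and only if $g\pl^\omega\in\overline A$ for some $g\in\Gamma^*$ and some~$p$.
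\end{enumerate}
\end{lemma}
\begin{proof}
Part~(a) is \cite[Lemma~6.15]{BBF26}.
For~(b), fact~(G1) shows that $\pi(g\pl^\omega)$ is an endpoint of~$J(g)$, hence triadic.
Conversely, suppose that $g'\in\overline A$ and $\pi(g')=i/3^r$.
This point is an endpoint of $J(g'[\dots r])$, owned by some process~$p$.
By~(G1) and induction, all later letters of~$g'$ equal~$\pl$.
\end{proof}

The next three propositions are proved in Sections~\ref{sec:undec}, \ref{sec:lower}, and~\ref{sec:upper}, respectively.

\begin{proposition}\label{prop:sigma}
If $A$ is $\omega$-regular and $\overline{\pi(A)}$ contains an interval, then $\Syn(A)$ is $\Sigma^1_2$-complete, with hardness for binary alphabets.
\end{proposition}

\begin{proposition}\label{prop:lower}
Let $A$ be any nonempty message adversary.
For binary alphabets, $\Syn(A)$ is \EXP2-hard, and it is \EXP3-hard if $\overline{\pi(A)}$ contains a triadic rational.
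\end{proposition}

\begin{proposition}\label{prop:upper}
Given a deterministic parity automaton for a nonempty adversary~$A$ with nowhere-dense image and an instance of $\Syn(A)$, one can decide realizability in triply exponential time, and construct a finite-state realization if the answer is positive.
If $\overline{\pi(A)}$ contains no triadic rational, doubly exponential time suffices.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every interval contains a triadic rational, so the three cases are exhaustive and disjoint, and $\pi(A)$ is nowhere dense in cases~1 and~2.
The propositions give all the bounds.

Call a state of the automaton live if some word is accepted from it.
The live states can be computed in polynomial time.
By Lemma~\ref{lem:cases}, case~3 holds if and only if, from some reachable state, only live states are reachable.
Case~1 fails if and only if, from some reachable state, the run on $\rl^\omega$ or on $\lk^\omega$ stays in live states.
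Both conditions can be tested in polynomial time.
\end{proof}

Theorems~\ref{thm:binary} and~\ref{thm:finite} are proved in Section~\ref{sec:consequences}.

\section{Prefixes, Frames, and Tilings}

This section collects the tools shared by the lower bounds.

\subsection{Removing a Prefix}

The following is a variant of \cite[Lemmas~6.13 and~6.17]{BBF26}.

\begin{lemma}\label{lem:prefix}
Let $g\in\Gamma^*$, let $\phi$ be a formula, and let $\phi_0$ be a safety formula implied by~$\phi$.
\begin{enumerate}
\item[(a)] If $\phi$ is realizable under~$\Gamma^\omega$, then $\X^{|g|}\phi$ is realizable under every adversary. The same holds for finite-state realizability.
\item[(b)] If $\X^{|g|}\phi$ is realizable under~$A$, then a single algorithm realizes $\phi$ under $g^{-1}A$ and $\phi_0$ under $g^{-1}\overline A$.
\end{enumerate}
\end{lemma}
\begin{proof}
For~(a), the processes idle for $|g|$ rounds and then start the given algorithm, which is possible by~(V3).

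For~(b), fix a history~$h$ with $\Graph(h)=g$.
Let $f$ output on $v_p(z)$ what the given algorithm outputs on $v_p(hz)$.
This is well defined by~(V3), and $f$ realizes $\phi$ under $g^{-1}A$.
Suppose that $f$ violates~$\phi_0$ on some~$z$ with $\Graph(z)\in g^{-1}\overline A$.
Then it violates~$\phi_0$ on all extensions of some finite prefix of~$z$.
One of these extensions has its graph history in $g^{-1}A$, a contradiction.
\end{proof}

\subsection{Frames}

Let $Y_1=Y_2=\{0,1\}$ and $X_1,X_2\subseteq\{0,1\}$.
To write several variables on one bit stream, we fix $k\ge5$ and group the rounds into \emph{frames}.
Frame $t\ge0$ consists of the rounds $tk+i$ with \emph{offsets} $1\le i\le k$.
The even offsets~$i$ with $4\le i<k$ are called \emph{slots}.

An \emph{output variable} of~$p$ is its output in a fixed slot, and an \emph{input variable} is its input at a fixed offset.
We always place the input variables before the output variables, so that a process can react to its inputs within the same frame.
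Variables with larger ranges occupy several slots.
A \emph{frame formula} is an LTL formula interpreted on the sequence of frames.
Its atoms are properties of a single frame, written as Boolean combinations of formulas $\X^i\alpha$ with $\alpha$ atomic and $0\le i<k$.

Process~1 marks the frame boundaries.
Put $\var{tick}:=(\mathrm{out}_1=1)\wedge\X(\mathrm{out}_1=1)$ and
\[
\fm{Clock}:=\var{tick}\wedge\ltlG\Bigl(\var{tick}\rightarrow\bigl(\X^k\var{tick}\wedge\textstyle\bigwedge_{0<i<k}\X^i\neg\var{tick}\bigr)\Bigr)\enspace.
\]
This formula says that $\var{tick}$ holds exactly at offset~$1$.
Process~1 satisfies it, whatever it writes in the slots, by outputting $1$ at offsets $1$ and~$2$, and $0$ at all other offsets that are not slots.
All algorithms that we construct on frames do so.

For a frame formula~$\psi$, express all modalities by $\X$ and~$\mathsf U$ in the usual way, except for~$\mathsf W$.
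Define $\psi^\#$ by keeping atoms and Boolean connectives, and by putting
\[
(\X\alpha)^\#:=\X^k\alpha^\#,\qquad
(\alpha\ltlU\beta)^\#:=(\var{tick}\rightarrow\alpha^\#)\ltlU(\var{tick}\wedge\beta^\#)\enspace,
\]
with the same rule for~$\mathsf W$ as for~$\mathsf U$.
Set $\widehat\psi:=\fm{Clock}\wedge\psi^\#$.
By induction on~$\psi$, an execution satisfies~$\widehat\psi$ if and only if it satisfies $\fm{Clock}$ and its frames satisfy~$\psi$.
In particular, $\widehat\psi$ is a safety formula if $\psi$ is one.
Its size is polynomial in $k$ and~$|\psi|$.

\subsection{Tilings of the Binary Tree}

We reduce from a form of domino games~\cite{Chl86}.

\begin{definition}
A \emph{tiling system} consists of a finite set~$T$ of tiles, subsets $\Tinit,\Tend,\Tmark\subseteq T$, and relations $H,V_0,V_1\subseteq T^2$.
Let $W$ be a positive integer or~$\omega$.
A \emph{tiling of width~$W$} is a family of \emph{rows} $\sigma_u\colon\{i\mid 0\le i<W\}\to T$, for $u\in\{0,1\}^*$, such that:
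\begin{itemize}
\item[(T1)] $\sigma_\varepsilon(0)\in\Tinit$.
\item[(T2)] $(\sigma_u(i),\sigma_u(i+1))\in H$ for all $u$ and all~$i$ with $i+1<W$.
\item[(T3)] $(\sigma_u(i),\sigma_{u\beta}(i))\in V_\beta$ for all $u$, all $i<W$, and $\beta\in\{0,1\}$.
\item[(T4)] If $W$ is finite, then $\sigma_u(W-1)\in\Tend$ for all~$u$. If $W=\omega$, then every infinite binary word has only finitely many prefixes~$u$ with $\sigma_u(0)\in\Tmark$.
\end{itemize}
\end{definition}

By adding tiles that occur in no relation, we assume that $|T|$ is a power of two.
Tiles are then identified with the bit strings of a fixed length.

\begin{lemma}\label{lem:tiling}
\leavevmode
\begin{enumerate}
\item[(a)] Given a tiling system and $n\ge1$ in unary, the existence of a tiling of width $2^{2^n}$ is \EXP3-hard.
\item[(b)] The existence of a tiling of width~$\omega$ is $\Sigma^1_2$-hard.
\item[(c)] The existence of a tiling of width~$\omega$ is undecidable for systems with $V_0=V_1$ and $\Tmark=\emptyset$.
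\item[(d)] From a Turing machine, one can compute a system that has a tiling of width~$\omega$ if and only if the machine halts on the blank tape. If it halts, there are such a tiling and an integer~$\ell$ such that $\sigma_u(i)$ depends only on $\min(|u|,\ell)$ and $\min(i,\ell)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a machine with one tape, whose head starts on cell~$0$ and stays on the cells $0\le i<W$.
The machine may have several blank symbols, and it receives an \emph{external bit} in every step.
The available transitions depend on the state, the scanned symbol, and this bit.
There may be none, and if there are several, then none of them moves the head.

The content of a cell is a symbol, together with the state if the head is there.
A tile consists of a Boolean tag and the contents of three consecutive cells, with at most one head.
The left entry may instead be a border sign.
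In a tagged tile, the right entry must be a blank without head.

The relation~$H$ requires equal tags and matching overlaps.
The tiles in~$\Tinit$ are the tagged tiles with the border on the left and a blank with the initial state in the center.
The tiles in~$\Tend$ are those without head on the right.
A pair belongs to~$V_\beta$ if both or neither of its tiles have the border, and the center of the second is a possible new content of the center of the first in a step with external bit~$\beta$.

Conditions (T1)--(T3), together with~(T4) for finite~$W$, then express the following.
Row~$\sigma_\varepsilon$ describes an initial configuration on a tape of blanks, and $\sigma_{u\beta}$ describes a successor under~$\beta$ of the configuration described by~$\sigma_u$.

(a) By Chandra, Kozen, and Stockmeyer~\cite{CKS81}, each language in \EXP3 is decided by an alternating one-tape machine in space $2^{2^n}$, where $n$ is polynomial in the input length.
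We may assume that branching is binary and does not move the head, and that all computations halt.
Build the input into the machine and take universal choices from the external bit.
Let the accepting state loop, and give the rejecting state no transition.
A tiling then exists if and only if the input is accepted.

(b) By the normal form for the analytical hierarchy with quantifiers over sets \cite[Chapter~16]{Rog67}, each $\Sigma^1_2$ set~$P$ has a decidable relation~$R$ such that
\[
e\in P\iff\exists U\in\{0,1\}^\omega\ \forall Z\in\{0,1\}^\omega\ \exists i\ \forall l\ \ \neg R(e,i,U[\dots l],Z[\dots l])\enspace.
\]
Given~$e$, we use a machine with two blanks.
Its initial tape is thus an arbitrary word~$U$, which it preserves on a separate track.
Whenever it needs a further bit of~$Z$, it stores the current external bit.
Every stream of external bits gives the computation for some~$Z$, and every~$Z$ arises in this way.

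For $i=0,1,\dots$ in turn, the machine searches for an~$l$ satisfying~$R$.
After each success, it passes once through a special state on cell~$0$.
Let $\Tmark$ consist of the tiles with this state in the center.
The state occurs finitely often if and only if some search fails.
Hence a tiling exists if and only if $e\in P$.

(c) Use a deterministic machine with one blank that ignores the external bits and has no transition from its halting state.
With $\Tmark=\emptyset$, a tiling exists if and only if the machine does not halt.

(d) Use the same kind of machine, but upon halting let it return to cell~$0$ and remain there in a final state, without changing the tape.
Mark all tiles whose center does not carry the final state.
Then (T4) holds if and only if the machine halts, in which case it uses finitely many cells and its configuration is eventually constant.
\end{proof}

For variables $\tau,\tau'$ ranging over~$T$ and a relation $R\subseteq T^2$, we write $(\tau,\X\tau')\in R$ for the frame formula $\bigvee_{(a,a')\in R}(\tau=a\wedge\X(\tau'=a'))$.

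\section{High Undecidability under Not-Nowhere-Dense Adversaries}\label{sec:undec}

\subsection{The Specification}

Fix a tiling system and a word $w_0\in\Gamma^+$ in which process~2 hears at least once.
All alphabets are binary.
The only input variable is~$b$, the input of process~1 at offset~$1$.
We write $b_t$ for its value in frame~$t$.

Process~1 has output variables $\var{phase}\in\{0,1,2\}$, a Boolean $\var{flag}$, and three \emph{tracks} $\tau_0,\tau_1,\tau_2\in T$.
Process~2 has tracks $\tau'_0,\tau'_1,\tau'_2\in T$, where $\tau'_c$ uses the same slots as~$\tau_c$.
Track indices are taken modulo~$3$.
Choose as frame length~$k$ a multiple of $2|w_0|$ that provides enough slots, and put $w:=w_0^{k/|w_0|}$.

Let the atom $\var{stay}$ say that the graphs of the current frame form~$w$.
Let $\var{exit}$ say that they form a word~$z$ with $j(z)>j(w)$.
Since $w\ne\lk^k$, the word $z=\lk^k$ satisfies $\var{exit}$.
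A history or graph history \emph{exits at~$n$} if frames $0,\dots,n-1$ satisfy $\var{stay}$ and frame~$n$ satisfies $\var{exit}$.
It \emph{lies in region~$m$} if it exits at $m$ or at $m+1$.

\begin{lemma}\label{lem:regions}
\leavevmode
\begin{enumerate}
\item[(a)] For $r\ge(m+2)k$, the graph histories of length~$r$ in region~$m$ form a connected part of the inputless path.
\item[(b)] If $h$ lies in region~$m$, $h'$ lies in region~$m'$, and $h\sim_ph'$, then $|m-m'|\le2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\xi_n$ be the right endpoint of $J(w^n)$.
As $w$ is an even power, (G2) applies to~$w^n$.
It shows that $\xi_{n+1}<\xi_n$, and that the intervals $J(w^nz)$ with $z\in\Gamma^k$ and $j(z)>j(w)$ subdivide $[\xi_{n+1},\xi_n]$.
So the graph histories in~(a) are exactly those whose interval is contained in $[\xi_{m+2},\xi_m]$.
In~(b), fact~(G3) implies that $[\xi_{m+2},\xi_m]$ meets $[\xi_{m'+2},\xi_{m'}]$, which requires $|m-m'|\le2$.
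\end{proof}

Region~$m$ will hold the row with index $b_0\cdots b_{m-1}$ on track~$m$, with tile~$i$ appearing in frame $m+2+i$.
Let $\fm{Phase}$ say that $\var{phase}$ starts at~$0$ and increases by one modulo~$3$ in each frame.
Define the frame formulas
\begin{align*}
\fm{Row}_c&:=\bigl(\var{exit}\vee(\var{stay}\wedge\X\var{exit})\bigr)\rightarrow\X^2\ltlG\bigl(\tau_c=\tau'_c\wedge(\tau_c,\X\tau_c)\in H\bigr)\enspace,\\
\fm{Step}_c&:=(\var{stay}\wedge\X\var{exit})\rightarrow\bigwedge_{\beta\in\{0,1\}}\Bigl(b=\beta\rightarrow\X^2\ltlG\bigl((\tau_c,\X\tau_{c+1})\in V_\beta\bigr)\Bigr)\enspace,\\
\fm{Flag}_c&:=(\var{stay}\wedge\X\var{exit})\rightarrow\bigl(\var{flag}\leftrightarrow\X^3(\tau_{c+1}\in\Tmark)\bigr)\enspace,\\
\fm{Check}&:=\bigwedge_{c\in\{0,1,2\}}\bigl(\var{phase}=c\rightarrow(\fm{Row}_c\wedge\fm{Step}_c\wedge\fm{Flag}_c)\bigr)\enspace,\\
\fm{Safe}&:=\fm{Phase}\wedge\bigl(\var{exit}\rightarrow\X^2(\tau_0\in\Tinit)\bigr)\wedge\bigl(\fm{Check}\ltlW(\fm{Check}\wedge\neg\var{stay})\bigr)\enspace,\\
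\Psi&:=\fm{Safe}\wedge\ltlF\ltlG\neg\var{flag}\enspace.
\end{align*}
The last conjunct of $\fm{Safe}$ requires $\fm{Check}$ in frame~$m$ whenever all earlier frames satisfy $\var{stay}$.
The formula $\fm{Safe}$ is built by $\wedge,\vee,\X,\ltlG,\mathsf W$ from formulas that inspect boundedly many frames, so it is a safety formula.

\subsection{Correctness of the Reduction}

\begin{lemma}\label{lem:sound}
If an algorithm realizes $\widehat{\fm{Safe}}$ under~$\Gamma^\omega$, then there are rows of width~$\omega$ satisfying (T1)--(T3).
If it also realizes $\widehat\Psi$ under $\{w^\omega\}$, these rows satisfy~(T4).
\end{lemma}
\begin{proof}
Fix a sequence $b_0b_1\cdots$ and set all other inputs of both processes to~$0$.
Fix $m\ge0$ and a frame $t\ge m+2$.
Let $r$ be a round of this frame that is a slot of track~$m$.
On every history in region~$m$, the formula $\fm{Row}_{m\bmod3}$ in frame~$m$ makes the two outputs in round~$r$ equal.
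By Lemma~\ref{lem:regions}(a) and~(G3), this common bit is the same for all histories in region~$m$ with the fixed inputs.
Thus track~$m$ shows one and the same tile in frame~$t$ on all of them.

One of these histories has the graph history $w^m\lk^\omega$.
On it, process~2 hears nothing after frame $m-1$, so its views depend only on $u:=b_0\cdots b_{m-1}$.
The tile therefore depends only on $u$ and~$t$, and we call it $\sigma_u(t-m-2)$.

The second conjunct of $\fm{Safe}$, applied to $\lk^\omega$, gives~(T1).
The formulas $\fm{Row}_c$ give~(T2).
Now consider the graph history $w^{m+1}\lk^\omega$, which lies in regions $m$ and $m+1$.
On it, track~$m$ shows $\sigma_u(i)$ in frame $m+2+i$, and track $m+1$ shows $\sigma_{ub_m}(i)$ one frame later.
So $\fm{Step}_{m\bmod3}$ gives~(T3).

On the same history, $\fm{Flag}_{m\bmod3}$ says that $\var{flag}$ holds in frame~$m$ if and only if $\sigma_{ub_m}(0)\in\Tmark$.
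This graph history agrees with~$w^\omega$ through frame~$m$, so the equivalence also holds on~$w^\omega$, for every~$m$.
If $\ltlF\ltlG\neg\var{flag}$ holds on~$w^\omega$ for all sequences $b_0b_1\cdots$, we obtain~(T4).
\end{proof}

\begin{lemma}\label{lem:complete}
If a tiling of width~$\omega$ exists, then $\widehat\Psi$ is realizable under~$\Gamma^\omega$.
\end{lemma}
\begin{proof}
Let $h$ be a history of length~$tk$.
For every $m\le t-2$ such that $h$ lies in region~$m$, we say that $h$ \emph{demands} the tile $\sigma_{b_0\cdots b_{m-1}}(t-m-2)$ on track~$m$.

We claim that histories $h\sim_ph'$ never demand different tiles on the same track.
Suppose that their demands come from regions $m$ and~$m'$ with $m\equiv m'\pmod 3$.
Lemma~\ref{lem:regions}(b) gives $m=m'$.
Both graph histories then start with~$w^m$, so process~2 hears in each of the first $m$ frames.
Since $b$ is read in the first round of a frame, (V1) shows that the view of either process determines $b_0\cdots b_{m-1}$.
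The two demands are therefore equal.

In frame~$t$, process~$p$ considers all histories consistent with its view after round~$tk$.
On each track it outputs the tile demanded by one of them, and a default tile if there is no demand.
Process~1 also outputs $\var{phase}=t\bmod3$, and sets $\var{flag}$ exactly when $\sigma_{b_0\cdots b_t}(0)\in\Tmark$.

In an execution in region~$m$, both processes thus show $\sigma_{b_0\cdots b_{m-1}}(i)$ on track~$m$ in frame $m+2+i$, for all $i\ge0$.
Conditions (T1), (T2), and~(T3) give the initial condition, $\fm{Row}_c$, and $\fm{Step}_c$ wherever $\fm{Safe}$ requires them.
The choice of $\var{flag}$ gives $\fm{Flag}_c$, and (T4) gives $\ltlF\ltlG\neg\var{flag}$ on every execution.
\end{proof}

\subsection{Consequences for General Adversaries}\label{sec:consequences}

\begin{proof}[Proof of Proposition~\ref{prop:sigma}]
An algorithm is a function on a decidable set of terms.
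Given an algorithm~$f$ and a history $h\in\Sigma^\omega$, the condition that $\Graph(h)\notin A$ or the execution satisfies~$\phi$ is arithmetical in $f$, $h$, and the instance.
Realizability prefixes it with $\exists f\,\forall h$ and is therefore in~$\Sigma^1_2$.

For hardness, Lemma~\ref{lem:cases}(a) gives~$g$ with $g\Gamma^\omega\subseteq\overline A$.
The nonempty $\omega$-regular set $g^{-1}A$ contains an ultimately periodic word.
After extending~$g$, we thus have $gw_0^\omega\in A$ for some $w_0\in\Gamma^+$, and still $g^{-1}\overline A=\Gamma^\omega$.
Exchanging the processes if necessary, we assume that process~2 hears in~$w_0$.

Map a tiling system to the formula $\X^{|g|}\widehat\Psi$.
If a tiling of width~$\omega$ exists, this formula is realizable under~$A$ by Lemmas~\ref{lem:complete} and~\ref{lem:prefix}(a).
Conversely, suppose that it is realizable.
Lemma~\ref{lem:prefix}(b) gives an algorithm that realizes $\widehat{\fm{Safe}}$ under~$\Gamma^\omega$ and $\widehat\Psi$ under $g^{-1}A$, which contains~$w^\omega$.
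Lemma~\ref{lem:sound} yields a tiling.
We conclude by Lemma~\ref{lem:tiling}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Take $g$ with $g\Gamma^\omega\subseteq\overline A$, and put $w_0:=\rl$.
For a system as in Lemma~\ref{lem:tiling}(c), use the safety formula $\X^{|g|}\widehat{\fm{Safe}}$ with $X_1=X_2=\{0\}$, so that $b$ is the constant~$0$.
A tiling gives a realizing algorithm as before.

Conversely, a realizing algorithm gives one for $\widehat{\fm{Safe}}$ under~$\Gamma^\omega$ by Lemma~\ref{lem:prefix}(b).
The proof of Lemma~\ref{lem:sound}, applied to the all-zero inputs, produces rows $\sigma_{0^m}$ that satisfy (T1)--(T3) along the branch~$0^\omega$.
Since $V_0=V_1$ and $\Tmark=\emptyset$, setting $\sigma_u:=\sigma_{0^{|u|}}$ gives a tiling.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Cases~1 and~2 are covered by Proposition~\ref{prop:upper}.
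Consider case~3.
The statement that a given program is total and realizes~$\phi$ under~$A$ is~$\Pi^1_1$, and $\Pi^1_1$ is closed under number quantifiers.
If every realizable formula had a computable realization, then $\Syn(A)$ would be in~$\Pi^1_1$.
This contradicts its $\Sigma^1_2$-hardness, because the analytical hierarchy is strict \cite[Chapter~16]{Rog67}.

Finite-state realizability is in~$\Sigma^0_1$, since checking a given finite-state algorithm is an inclusion test between $\omega$-regular languages.
For hardness, apply the reduction of Proposition~\ref{prop:sigma} to the systems of Lemma~\ref{lem:tiling}(d).
If the machine does not halt, no algorithm exists.
If it halts, we show that the algorithm of Lemma~\ref{lem:complete}, built from the tiling of Lemma~\ref{lem:tiling}(d), has a finite-state implementation.
Lemma~\ref{lem:prefix}(a) then finishes the proof.

The clock, $\var{phase}$, and $\var{flag}$ are ultimately periodic functions of time.
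The demands of a history depend only on its graph history, and a deterministic finite automaton over~$\Gamma$ computes them.
It stores the current partial frame, whether and how the history has left~$w^\omega$, and the number of initial $\var{stay}$ frames modulo~$3$.
It also counts these frames, and separately all later frames, up to $\ell+2$.

By~(G3), the graph histories consistent with a view are the at most two edges at the corresponding vertex of the inputless path.
Each process stores the automaton states of its left and right edges.
As in~\cite{BBF26}, it also stores the position of its vertex modulo~$3$.
These data are updated using~(G1).
If $p$ does not hear, its new edges are the old ones extended by~$\pl$, and its position is tripled.
If $p$ hears, the two positions modulo~$3$ tell it which of its old edges occurred.
Its new edges are the extensions of that edge by $\dl$ and $(\bar p\to p)$, in the order given by~(G1).
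Its new position is its old position plus twice that of~$\bar p$.
Hence each process can compute the demands with finitely many states.
\end{proof}

\section{Lower Bounds in the Decidable Cases}\label{sec:lower}

The main task in this section is to describe rows of doubly exponential width by a formula of polynomial size.
Process~1 writes the rows and labels each tile with its address.
Process~2 repeats an address selected by the environment, which lets the formula find the same address in the next row.
Further inputs, hidden from process~1, test both processes after they have committed to their outputs.

\subsection{The Specification}

Fix a tiling system and $n\ge1$, and put $L:=2^n$ and $W:=2^L$.
We divide the frames into \emph{cells} of $L$ frames, and the cells into \emph{rows} of $W$ cells, all numbered from~$0$.

Process~1 has an input variable~$b$ and output variables $\var{idx}_1,\dots,\var{idx}_n$, $\var{addr}$, and $\tau\in T$.
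Process~2 has input variables $\var{sel}$ and $\var{test}$ and an output variable $\var{copy}$.
A frame length polynomial in $n$ and~$|T|$ suffices.

The bits $\var{idx}_i$ encode the \emph{index} of a frame.
The atoms $\var{first}$ and $\var{last}$ say that the index is $0$ and $L-1$, respectively.
The \emph{address} of a cell is the number formed by its $L$ values of $\var{addr}$, most significant bit first.
Its \emph{tile} is the value of~$\tau$ in its first frame.

We use two abbreviations:
\[
\at\alpha\beta:=\neg\alpha\ltlU(\alpha\wedge\beta),\qquad
\fm{All}(\beta):=\beta\ltlU(\beta\wedge\var{last})\enspace.
\]
The first says that $\alpha$ holds now or later, and that $\beta$ holds in the first such frame.
When indices are correct, the second says that $\beta$ holds from now to the end of the cell.
Put
\begin{align*}
\var{start}&:=\var{first}\wedge\fm{All}(\neg\var{addr}),&
\var{end}&:=\var{first}\wedge\fm{All}(\var{addr}),\\
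\var{match}&:=\var{first}\wedge\fm{All}(\var{addr}\leftrightarrow\var{copy}),&
\var{flip}&:=\var{last}\vee\X\fm{All}(\var{addr})\enspace.
\end{align*}
Thus $\var{flip}$ holds at the address bits that change when the address is incremented modulo~$W$.

A frame is \emph{probed} if it satisfies $\var{probe}:=\X\var{test}$.
Put
\begin{align*}
\var{same}&:=\ltlF\var{probe}\wedge\textstyle\bigwedge_{i=1}^n\bigl(\var{idx}_i\leftrightarrow\at{\var{probe}}\var{idx}_i\bigr)\enspace,\\
\var{near}&:=\fm{All}(\neg\var{probe})\wedge\at{\var{last}}\X\neg\fm{All}(\neg\var{probe})\enspace.
\end{align*}
These say that the first probed frame from now on has the current index, and that it lies in the next cell, respectively.
Together they say that it is exactly $L$ frames ahead.

Let $\Phi$ be the conjunction of the following frame formulas, where $\oplus$ is exclusive or:
\begin{align*}
\Phi_1&:=\bigwedge_{i=1}^n\Bigl(\neg\var{idx}_i\wedge\ltlG\bigl(\X\var{idx}_i\leftrightarrow(\var{idx}_i\oplus\textstyle\bigwedge_{l<i}\var{idx}_l)\bigr)\Bigr)\enspace,\\
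\Phi_2&:=\var{start}\wedge\ltlG\Bigl((\var{same}\wedge\var{near})\rightarrow\bigl(\at{\var{probe}}\var{addr}\leftrightarrow(\var{addr}\oplus\var{flip})\bigr)\Bigr)\enspace,\\
\Phi_3&:=(\tau\in\Tinit)\wedge\ltlG(\var{end}\rightarrow\tau\in\Tend)\\
&\qquad\wedge\ltlG\Bigl((\var{first}\wedge\neg\var{end})\rightarrow\bigvee_{(a,a')\in H}\bigl(\tau=a\wedge\X\at{\var{first}}(\tau=a')\bigr)\Bigr)\enspace,\\
\Phi_4&:=\neg\at{\var{first}\wedge\var{sel}}\neg(\fm{Copy}\wedge\fm{Vert})\enspace,
\end{align*}
with
\begin{align*}
\fm{Copy}&:=\fm{All}\bigl(\var{same}\rightarrow(\var{addr}\leftrightarrow\at{\var{probe}}\var{copy})\bigr)\enspace,\\
\fm{Vert}&:=\bigwedge_{\beta\in\{0,1\}}\ \bigwedge_{(a,a')\notin V_\beta}\neg\bigl(\tau=a\wedge\X\at{\var{start}}(b=\beta)\wedge\X\at{\var{match}}(\tau=a')\bigr)\enspace.
\end{align*}
Formula~$\Phi_1$ says that frame~$t$ has index $t\bmod L$.
Call the first cell whose first frame satisfies $\var{sel}$ the \emph{selected} cell.
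Formula~$\Phi_4$ requires $\fm{Copy}$ and $\fm{Vert}$ at the start of this cell, if it exists.
The formula~$\widehat\Phi$ can be computed in polynomial time.

\subsection{Correctness of the Reduction}

\begin{lemma}\label{lem:three}
\leavevmode
\begin{enumerate}
\item[(a)] $\widehat\Phi$ is a safety formula.
\item[(b)] If a tiling of width~$W$ exists, then $\widehat\Phi$ is realizable under~$\Gamma^\omega$.
\item[(c)] If $\widehat\Phi$ is realizable under $\{\rl^\omega\}$, then a tiling of width~$W$ exists.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $\Phi_1$ is a safety formula, it suffices to show that, among its models, each violation of $\Phi_2$, $\Phi_3$, or~$\Phi_4$ is forced by a finite prefix.
On these models, the operators $\fm{All}$, $\at{\var{first}}$, and $\at{\var{last}}$ evaluate their arguments at most $L$ frames ahead.
This settles $\Phi_3$ and the conjunct $\var{start}$ of~$\Phi_2$.

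Any other violation of~$\Phi_2$ occurs at a frame where $\var{same}$ holds, and so does any violation of $\fm{Copy}$.
The next probed frame then exists, and a finite prefix containing it determines the violation.
In a violation of $\fm{Vert}$, two formulas of the form $\at\alpha\beta$ are true, and finite prefixes witness them.
Finally, a violation of~$\Phi_4$ consists of a selected cell and a violation of $\fm{Copy}$ or $\fm{Vert}$ there.

(b) Process~1 outputs the correct indices and gives cell~$i$ of every row the address~$i$.
For $l\ge1$, let $\beta_l$ be the value of~$b$ in the first frame of row~$l$.
In row~$m$, process~1 writes the tiles of $\sigma_{\beta_1\cdots\beta_m}$.
From the selected cell on, process~2 writes the address of the selected cell into $\var{copy}$ in every cell.
It knows this address from the round number, so no communication is needed.

Formulas $\Phi_1$, $\Phi_2$, and~$\Phi_3$ hold by construction and by (T1), (T2), and~(T4).
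Formula $\fm{Copy}$ holds wherever the probed frames are.
The first $\var{match}$ after the selected cell is the cell with the same address in the next row, so (T3) gives $\fm{Vert}$.

(c) Fix the graph history $\rl^\omega$ and set all input bits that are not variables to~$0$.
The outputs of process~1 then depend only on the values of~$b$.
By~$\Phi_1$, the indices are correct.
For any frame~$t$, the environment can make $t+L$ the only probed frame without affecting process~1.
Formula~$\Phi_2$ thus forces the address bit in frame $t+L$ to equal the value of $\var{addr}\oplus\var{flip}$ in frame~$t$.
Hence cell~$i$ of every row has address~$i$.

For $u=\beta_1\cdots\beta_m$, set $b=\beta_l$ in the first frame of row~$l$ for $1\le l\le m$, and $b=0$ elsewhere.
Let $\sigma_u$ be the sequence of tiles in row~$m$ on these inputs.
Formula~$\Phi_3$ gives (T1), (T2), and~(T4).

For~(T3), use the values of~$b$ that belong to~$u\beta$.
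They agree with those for~$u$ through row~$m$, so rows $m$ and $m+1$ carry $\sigma_u$ and~$\sigma_{u\beta}$.
Consider the execution in which cell~$i$ of row~$m$ is selected and $\var{test}$ is always false.

Let $s$ be any frame after the selected cell.
Change the inputs by making $\var{test}$ true in frame $s+1$, so that $s$ is the only probed frame.
Then $\fm{Copy}$ forces the value of $\var{copy}$ in frame~$s$ to be the address bit of the selected cell that has the same index as~$s$.
The change comes after frame~$s$, so $\var{copy}$ has this value in the original execution too.

In the original execution, $\var{copy}$ therefore spells the address~$i$ in every cell after the selected one.
The first $\var{match}$ after the selected cell is then cell~$i$ of row $m+1$, and $\fm{Vert}$ gives $(\sigma_u(i),\sigma_{u\beta}(i))\in V_\beta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
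Realizability of an LTL formula~$\psi$ over Boolean input and output variables by a single process is \EXP2-hard~\cite{PR89,Ros92}.
Regard $\psi$ as a frame formula in which all variables belong to process~1.
A strategy for~$\psi$ gives an algorithm that realizes $\widehat\psi$ under every adversary.
Conversely, take an algorithm that realizes $\widehat\psi$ under~$A$.
Fix a graph history in~$A$ and set all input bits that are not variables to~$0$.
Process~1 then follows a strategy for~$\psi$.
This proves the first claim.

For the second, Lemma~\ref{lem:cases}(b) gives, after exchanging the processes if necessary, a word~$g$ with $g\rl^\omega\in\overline A$.
By Lemma~\ref{lem:three} and Lemma~\ref{lem:prefix} with $\phi=\phi_0=\widehat\Phi$, the formula $\X^{|g|}\widehat\Phi$ is realizable under~$A$ if and only if a tiling of width $2^{2^n}$ exists.
We conclude by Lemma~\ref{lem:tiling}(a).
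\end{proof}

\section{Upper Bounds via Component Games}\label{sec:upper}

Fix a complete deterministic parity automaton with $D$ states for a nonempty adversary~$A$ with nowhere-dense image.
Fix also an instance with formula~$\phi$, and let $N$ be the total size of the automaton and the instance.
A run satisfies the parity condition if the least priority that occurs infinitely often is even.

\subsection{Connected Subgraphs of View Complexes}

The next lemma is a version of \cite[Lemma~7.2]{BBF26} in which the delay is the number of states.

\begin{lemma}\label{lem:star}
Let $C$ be a connected subgraph of the round-$(r+D)$ view complex under~$A$.
Then the round-$r$ edges that have an extension in~$C$ share a vertex.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cases}(a), every graph history~$g$ has a dead extension.
Taking a shortest path to a state that is not live and padding it, we find $d_g\in\Gamma^D$ such that $gd_g$ is dead.

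Write an edge of~$C$ as~$ez$ with $z\in\Sigma^D$, and let $g$ be the graph history of~$e$.
Then $\Graph(z)\ne d_g$.
Define the \emph{anchor} of~$ez$ to be $e_1$ if $j(\Graph(z))<j(d_g)$, and $e_2$ otherwise.
As $C$ is connected, it suffices to show that edges $ez$ and $e'z'$ of~$C$ with $(ez)_p=(e'z')_p$ have the same anchor.
By (V1) and~(V3), we have $e_p=e'_p$ and $z\sim_pz'$.

If $p$ hears during~$z$, then (V1) gives $e=e'$.
By~(G3), the indices of $\Graph(z)$ and $\Graph(z')$ differ by at most one.
Neither equals $j(d_g)$, so they lie on the same side of it.

Otherwise, $\Graph(z)=\Graph(z')=\pl^D$.
This word has the least index if $p=1$ and the greatest index if $p=2$.
The two anchors are then $e_p$ and~$e'_p$, which are equal.
\end{proof}

\begin{lemma}\label{lem:small}
If $\overline{\pi(A)}$ contains no triadic rational, then every connected subgraph of a view complex under~$A$ has at most $|\Sigma|^{2D}$ edges.
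\end{lemma}
\begin{proof}
No graph history $g\pl^D$ is live.
Otherwise, a state would repeat while the automaton reads $\pl^D$, giving $g\pl^\omega\in\overline A$, contrary to Lemma~\ref{lem:cases}(b).

The claim is trivial before round~$2D$.
Consider a connected subgraph at a round $r\ge2D$.
By Lemma~\ref{lem:star}, its histories share the view of some process~$p$ at round $r-D$.
This process hears in one of the rounds $r-2D+1,\dots,r-D$.
By (V1) and~(V2), all these histories have the same prefix of length $r-2D$.
\end{proof}

\subsection{The Game}

The executions that violate~$\phi$ and have their graph history in~$A$ are recognized by a B\"uchi automaton with $2^{O(N)}$ states~\cite{VW94}.
By Piterman's construction~\cite{Pit07}, a B\"uchi automaton with $s$ states can be turned into a deterministic parity automaton with $2^{O(s\log s)}$ states and $O(s)$ priorities.
We apply it, complement, and take the product with the transition structure of the automaton for~$A$.

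This gives a deterministic parity automaton~$\mathcal B$ over $\Sigma\times\Omega$ that accepts exactly the executions that satisfy~$\phi$ or have their graph history outside~$A$.
Write $Q$ for its states and $\delta$ for its transition function.
It has $2^{2^{O(N)}}$ states and $2^{O(N)}$ priorities.
Call a state of~$\mathcal B$ live if its component in the automaton for~$A$ is live.

A \emph{shape}~$K$ is a nonempty finite bipartite graph without isolated vertices, with one side owned by each process and a live state $q(e)\in Q$ on each edge~$e$.
A \emph{morphism} of shapes is a map on vertices that preserves owners, edges, and edge labels.

Treating the vertices of~$K$ as views, \eqref{eq:view} defines an edge $ea$ for each edge~$e$ of~$K$ and each $a\in\Sigma$.
Distinct pairs $(e,a)$ give distinct edges.
An \emph{output labeling}~$\lambda$ assigns to each endpoint of these edges an output of its owner.
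It gives $ea$ the label
\[
\delta\bigl(q(e),(a,\lambda((ea)_1),\lambda((ea)_2))\bigr)\enspace.
\]
The edges with live labels form a shape~$K^\lambda$.

\begin{definition}
For $B\ge1$, the \emph{component game} $\mathcal G_B$ is played by Builder and Spoiler.
Its positions are the shapes with at most $B$ edges whose vertices owned by~$p$ are taken from $\{p\}\times\{1,\dots,B\}$.
The initial position~$K_0$ is a single edge labeled with the initial state of~$\mathcal B$.
From position~$K_r$, a step proceeds as follows.
\begin{enumerate}
\item Builder chooses an output labeling~$\lambda_r$.
\item Spoiler chooses a connected component~$C_r$ of $K_r^{\lambda_r}$.
\item Builder chooses a position~$K_{r+1}$ and a morphism $m_r\colon C_r\to K_{r+1}$. She loses if there is none.
\end{enumerate}
A \emph{thread} of an infinite play is a sequence of edges $e_r$ of~$K_r$ such that, for each~$r$, there is $a_r\in\Sigma$ with $e_ra_r$ in~$C_r$ and $e_{r+1}=m_r(e_ra_r)$.
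Builder wins the play if the labels along every thread satisfy the parity condition.
\end{definition}

\begin{lemma}\label{lem:solve}
One can decide in time $2^{(B2^N)^{O(1)}}$ whether Builder wins~$\mathcal G_B$, and compute a finite-memory winning strategy if she does.
\end{lemma}
\begin{proof}
There are at most $(|Q|+1)^{B^2}$ positions.
The extension of a position has at most $B|\Sigma|$ edges and $2B|\Sigma|$ vertices.
So there are at most $|\Omega|^{2B|\Sigma|}$ output labelings, $B|\Sigma|$ components, and $B^{2B|\Sigma|}$ vertex maps to choose from.
The arena thus has size $2^{(B2^N)^{O(1)}}$.

A B\"uchi automaton that reads the steps of a play can guess a thread, an odd priority, and a time from which this priority recurs and no smaller one occurs.
It stores only its guess and the names of the two current vertices, since the edge labels are part of its input.
It therefore has $B^22^{O(N)}$ states.

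Determinize and complement this automaton, and take its product with the arena.
The result is a parity game with $2^{(B2^N)^{O(1)}}$ vertices and $(B2^N)^{O(1)}$ priorities.
A parity game with $v$ vertices and $c$ priorities can be solved, with a positional winning strategy, in time $v^{O(c)}$~\cite{Zie98}.
\end{proof}

\subsection{Strategies and Algorithms}

\begin{lemma}\label{lem:toalg}
For every~$B$, a finite-memory winning strategy for Builder in~$\mathcal G_B$ yields a finite-state algorithm that realizes~$\phi$ under~$A$.
The construction takes time polynomial in the sizes of the strategy, the arena, and the alphabets.
\end{lemma}
\begin{proof}
Each process stores a position, a memory state of the strategy, and a vertex of the position that it owns.
We maintain the following invariant after every history with live graph history.
Both processes store the same position~$K$ and the same memory state, their vertices form an edge~$e$ of~$K$, and $q(e)$ is the state of~$\mathcal B$ after the execution so far.

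Let the next letter be~$a$, and let $\lambda$ be the output labeling chosen by the strategy.
From its vertex, its input, and the message it may have received, process~$p$ computes $(ea)_p$ by~\eqref{eq:view}.
It outputs $\lambda((ea)_p)$.

If the graph history is still live, then $ea$ is an edge of~$K^\lambda$.
Its endpoints lie in the same component~$C$, which each process can identify from its own endpoint.
Both treat $C$ as Spoiler's move, obtain the same next position, morphism, and memory state, and apply the morphism to their vertices.
This restores the invariant.
In all other situations, the processes behave arbitrarily.

For a graph history in~$A$, the successive edges form a thread of a play that follows the strategy.
Their labels are the run of~$\mathcal B$ on the execution, which therefore satisfies~$\phi$.
\end{proof}

For the converse, put
\[
B_1:=|\Sigma|^{2D},\qquad M:=(|Q|^D+1)^{|\Sigma|^D},\qquad B_2:=M|\Sigma|^{2D}\enspace.
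\]
The second part of the following proof adapts \cite[Lemma~7.3 and Theorem~7.5]{BBF26}.

\begin{lemma}\label{lem:tostrat}
Suppose that $\phi$ is realizable under~$A$.
Then Builder wins $\mathcal G_{B_2}$.
If $\overline{\pi(A)}$ contains no triadic rational, she wins $\mathcal G_{B_1}$.
\end{lemma}
\begin{proof}
Let $f$ realize~$\phi$.
Label each edge~$e$ of each view complex under~$A$ with the state $q_f(e)$ that $\mathcal B$ reaches on the corresponding finite execution of~$f$.
Since $\mathcal B$ accepts every execution of~$f$, the labels along every infinite sequence of successive extensions satisfy the parity condition.

Builder ensures that $K_r$ is, up to renaming vertices, a subgraph of the round-$r$ complex with the labels~$q_f$.
She always takes $\lambda_r$ from~$f$.
Then $C_r$ is a connected subgraph of the round-$(r+1)$ complex, again with the labels~$q_f$.

\smallskip
\noindent\emph{Without triadic rationals.}
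Builder chooses $K_{r+1}:=C_r$ and the identity morphism.
This is allowed in $\mathcal G_{B_1}$ by Lemma~\ref{lem:small}.
Every thread is a sequence of successive extensions, so she wins.

\smallskip
\noindent\emph{Ranks.}
For the general case, let $c$ be an odd priority.
Write $e'\prec_ce$ if $e'=ez$ for a nonempty~$z$ and the least priority among the labels of $ez[\dots1],\dots,ez$ is~$c$.
An infinite descending chain would violate the parity condition, so $\prec_c$ is well founded.
Let $\mu_c(e)$ be the ordinal rank of~$e$ in it.
Let $\mu(e)$ be the tuple of these ranks in increasing order of~$c$, and let $\mu_{\le c}(e)$ be its initial part up to~$c$.
We compare tuples lexicographically.

Suppose that the labels of $ez[\dots1],\dots,ez$ all have priority at least~$c$.
For odd $c'\le c$, the relation $e''\prec_{c'}ez$ then implies $e''\prec_{c'}e$.
Hence
\begin{equation}\label{eq:rank}
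\mu_{\le c}(ez)\le\mu_{\le c}(e)\enspace,
\end{equation}
and the inequality is strict if one of these priorities equals~$c$.

\smallskip
\noindent\emph{The strategy.}
Builder chooses $K_{r+1}:=C_r$ and the identity unless $r+1$ is a multiple of~$D$.
Let $r+1=(i+1)D$, and let $E$ be the set of edges of~$K_{iD}$ that have an extension in~$C_r$.
The \emph{type} of $e\in E$ records, for each $z\in\Sigma^D$, whether $ez$ lies in~$C_r$ and, if so, the labels of $ez[\dots1],\dots,ez$.
There are at most $M$ types.
In each type that occurs, choose an edge with least~$\mu$, and let $\rho(e)$ be the chosen edge of the type of~$e$.

By Lemma~\ref{lem:star}, the edges in~$E$ share a vertex, so their other endpoints are distinct.
Thus $\rho$ is induced by an owner-preserving map on vertices that fixes the shared vertex.
Apply this map to the round-$iD$ subterms of the vertices of~$C_r$.
By~(V3), the resulting vertex map sends each edge $ez$ to $\rho(e)z$.
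By the definition of types, $\rho(e)z$ lies in~$C_r$ and has the same label as~$ez$.

Builder chooses this morphism and lets $K_{r+1}$ be its image, which has at most $M|\Sigma|^D$ edges.
The next $D-1$ positions have at most $B_2$ edges, so all her moves are allowed.

\smallskip
\noindent\emph{The strategy wins.}
Let $(e_r)$ be a thread.
For each~$i$, we have $e_{(i+1)D}=e'_iz_i$, where $z_i\in\Sigma^D$ and $e'_i$ is the edge chosen for the type of~$e_{iD}$.
The labels of $e_{iD+1},\dots,e_{(i+1)D}$ are those of $e'_iz_i[\dots1],\dots,e'_iz_i$.

Suppose that the least priority~$c$ occurring infinitely often on the thread is odd.
For all large~$i$, inequality~\eqref{eq:rank} and the choice of~$e'_i$ give
\[
\mu_{\le c}(e_{(i+1)D})\le\mu_{\le c}(e'_i)\le\mu_{\le c}(e_{iD})\enspace,
\]
and the first inequality is strict infinitely often.
This is impossible for tuples of ordinals of fixed length.
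\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Test in polynomial time whether $\overline{\pi(A)}$ contains a triadic rational, using Lemma~\ref{lem:cases}(b).
Take $B:=B_2$ if it does and $B:=B_1$ otherwise.
By Lemmas~\ref{lem:solve}--\ref{lem:tostrat}, the formula is realizable if and only if Builder wins~$\mathcal G_B$, and in that case we obtain a finite-state algorithm.
Since $D\le N$, we have
\[
B_1\le2^{N^{O(1)}}\qquad\text{and}\qquad B_2\le2^{2^{N^{O(1)}}}\enspace.
\]
Lemma~\ref{lem:solve} gives doubly and triply exponential time, respectively.
\end{proof}

\section{Conclusion}

For two processes and a nonempty $\omega$-regular lossy-link adversary, the complexity of LTL synthesis takes exactly three values, and the closure of~$\pi(A)$ determines which one.
If each process hears from the other at bounded intervals, synthesis is no harder than for a single process.
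Unbounded silence adds exactly one exponential as long as the image stays nowhere dense.
Once the closure contains an interval, the problem is $\Sigma^1_2$-complete.

Our results do not cover more than two processes, or rounds in which both messages are lost.
Our $\Sigma^1_2$-hardness proof uses regularity only to find an ultimately periodic history of~$A$ in the interior of~$\overline A$.
We do not know whether this hardness holds for every adversary whose image is not nowhere dense.

\end{document}
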